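# Perfect Simulation and Uniform Ergodicity: A Short Proof of the Foss–Tweedie Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foss and Tweedie showed that a Markov chain is uniformly ergodic exactly when coupling from the past can be made to succeed for one of its skeletons. We give a short, self-contained proof in their setting: a separable metric space on which transition laws can be represented by random maps. The original argument rests on the theory of small sets. We replace that theory by one inequality, valid on any measurable space: if every $m$-step law is within $\varepsilon$ of $\pi$ in total variation, then the $2m$-step laws have a common component of mass at least $1-2\varepsilon$. We also show by example that the passage to a skeleton, which is made in the original proof but not mentioned in its statement, cannot in general be avoided.

*Keywords:* coupling from the past, backward coupling, stochastic recursive sequences, uniform ergodicity, minorization

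*AMS Subject classification:* 60J05, 60J22

## 1 Introduction

The coupling-from-the-past (CFTP) algorithm of Propp and Wilson [14] turns a Markov chain into an exact sampler for its invariant measure. Copies of the chain are started from every state, further and further in the past, until they all agree at time zero. It is natural to ask which chains can be used in this way, and Foss and Tweedie [6, Theorem 4.2] found the answer: the uniformly ergodic ones.

Let $P(x,A)$ be a transition law on a separable metric space $\mathsf X$, and write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. We call $P$ *uniformly ergodic* if, for some probability measure $\pi$,
$$
d(t):=\sup_{x}\|P^t(x,\cdot)-\pi\|\longrightarrow 0,\qquad t\to\infty. \tag{1}
$$
Letting $t\to\infty$ in $P^{t+1}=P^tP$ shows that $\pi$ is then invariant. It is the only invariant probability measure, since any such $\pi'$ satisfies $\|\pi'-\pi\|=\|\pi'P^t-\pi\|\le d(t)$. The chain with transition law $P^k$ is called the *$k$-skeleton*.

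The difficulty in the theorem lies in passing from (1) to a uniform minorization
$$
P^k(x,\cdot)\ge\beta\varphi(\cdot),\qquad x\in\mathsf X, \tag{2}
$$
where $\beta>0$ and $\varphi$ is a probability measure. Condition (1) makes any two of the laws $P^k(x,\cdot)$ overlap, but CFTP needs all of them to overlap at once. Given (2), the multigamma coupler of Murdoch and Green [12] provides CFTP for the $k$-skeleton.

Foss and Tweedie quote (2) from Meyn and Tweedie [11, Theorem 16.0.2]. Behind that result stands the existence theorem for small sets of irreducible chains ([13], [11, Section 5.2]), whose proof constructs jointly measurable transition densities and applies a differentiation theorem to them. Later work has extended or exploited the equivalence. Hobert and Robert [7] take a minorization as their starting point, Kendall [9] treats geometric ergodicity by dominated CFTP, and Whiteley and Lee [16] treat nonhomogeneous chains on finite spaces. The gap between pairwise and simultaneous overlap is studied by Roberts and Rosenthal [15].

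Our main aim is to prove the theorem without small-set theory. After fixing definitions in Section 2, we derive (2) from (1) in Section 3 by a single chain of inequalities, using only the Jordan decomposition and the ordinary Radon–Nikodym theorem. This is the principal simplification. In Section 4 we complete the proof with a coin toss in one direction and the coupling inequality in the other. We need no stationary version of the chain, no submultiplicativity of tails and no comparison with forward coupling times, all of which are used in [6].

One point of formulation needs care. The statement in [6] speaks of a coupling time for the chain, while its proof constructs one for a skeleton. We make the skeleton explicit. Section 5 shows that this is forced: there is a uniformly ergodic chain on the unit square for which no one-step representation coalesces.

## 2 Stochastic Recursive Sequences and Backward Coupling

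An *update function* for a transition law $Q$ is a measurable map $f:\mathsf X\times[0,1]\to\mathsf X$ such that $f(x,\xi)\sim Q(x,\cdot)$ for every $x$ when $\xi\sim U[0,1]$. With i.i.d. uniform variables $\{\xi_n\}_{n\in\mathbb Z}$, it realizes the chain as a stochastic recursive sequence $X_{n+1}=f(X_n,\xi_n)$.

As in [6, Section 2], it is part of the setting that transition laws on $\mathsf X$ have update functions. This holds whenever $\mathsf X$ is a Borel subset of a Polish space [8, Lemma 3.22]. Remark 2 below shows that it is enough to assume it for $P$ alone.

To run the recursion from the past, put
$$
F_n=f(\cdot,\xi_{-n}),\qquad \Phi_n=F_1\circ F_2\circ\cdots\circ F_n,
$$
with $\Phi_0$ the identity. Then $\Phi_n(x)$ is the position at time zero of the path that leaves $x$ at time $-n$, and it has law $Q^n(x,\cdot)$. In [6] it is written $\theta^{-n}X_n^{(x)}$.

**Vertical backward coupling.** A random variable $T\in\{1,2,\ldots,\infty\}$ is a *vertical backward coupling time* if the map $\Phi_T$ is constant whenever $T<\infty$. It is *successful* if $T<\infty$ almost surely. In that case the *output* of CFTP is $Z=\Phi_T(x_0)$, where $x_0$ is any fixed state.

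For $n>T$ we have $\Phi_n=\Phi_T\circ F_{T+1}\circ\cdots\circ F_n$, so starting earlier does not alter the output:
$$
\Phi_n(x)=Z\quad\text{for all }x\in\mathsf X,\ \text{ on the event }\{T\le n\}. \tag{3}
$$

## 3 Uniform Minorization

Suppose that every law $K(x,\cdot)$ is close to $\pi$. Each may fall short of $\pi$ in a different place, so they need have no common component. Now take two steps. After the first, most of the mass lies underneath $\pi$, whatever the starting point. The shortfall of this mass at the second step is therefore at most the $\pi$-average of the individual shortfalls. That average is small, and it does not depend on the starting point.

**Theorem 3.1** *Let $K$ be a transition law and $\pi$ a probability measure on an arbitrary measurable space $\mathsf X$, with $\|K(x,\cdot)-\pi\|\le\varepsilon$ for all $x$. Then there is a measure $\nu$ such that*
$$
\nu(\mathsf X)\ge1-2\varepsilon\qquad\text{and}\qquad K^2(x,\cdot)\ge\nu\quad\text{for all }x.
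$$

**Proof** On $\mathsf X\times\mathsf X$ define the signed measure
$$
\sigma(dy,dz)=\pi(dy)\,[\pi(dz)-K(y,dz)].
$$
A measurable set $E$ with sections $E_y$ has $\sigma(E)=\int\pi(dy)[\pi(E_y)-K(y,E_y)]\le\varepsilon$. Hence the positive part $\sigma^+$ has mass at most $\varepsilon$, and so does its marginal $\rho(A)=\sigma^+(\mathsf X\times A)$.

Fix $x$. The common part $K(x,\cdot)\wedge\pi=\pi-(\pi-K(x,\cdot))^+$ has mass at least $1-\varepsilon$, and it has a density $g$ with respect to $\pi$ satisfying $0\le g\le1$. For every measurable $A$,
$$
\begin{aligned}
K^2(x,A)&\ge\int g(y)\,\pi(dy)\,K(y,A)\\
&=\pi(A)\int g\,d\pi-\int_{\mathsf X\times A}g(y)\,\sigma(dy,dz)\\
&\ge(1-\varepsilon)\pi(A)-\rho(A).
\end{aligned} \tag{4}
$$
The signed measure $(1-\varepsilon)\pi-\rho$ does not involve $x$, and it gives $\mathsf X$ mass at least $1-2\varepsilon$. Since $K^2(x,\cdot)$ is nonnegative and dominates it, $K^2(x,\cdot)$ also dominates its positive part. Take $\nu$ to be that positive part. $\square$

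The density $g$ is chosen for one $x$ at a time and is absent from the last line of (4), so no question of joint measurability arises.

Composing two transitions to obtain a lower bound is an old idea. It appears in the small-set theorem itself [13], in the two-step small sets of Kendall and Montana [10], and in the comparison of separation with total variation by Aldous and Diaconis [1]. Laws dominated by a multiple of $\pi$ are also central to Forré's proof of convergence without small sets [5], where they yield pairwise overlap. What (4) adds is a direct way to bound the losses from all starting points by the single measure $\rho$.

**Example 1: Two finite chains** Let $\pi$ be uniform in both cases. If $K$ jumps from each of $N$ states uniformly to one of the others, then $\varepsilon=1/N$, yet the one-step laws have no common component. Thus the second step is needed. If $K$ adds $0$ or $1$ modulo $4$ with equal probabilities, then $\varepsilon=1/2$ and $K^2(x,\{x+3\})=0$ for every $x$. Thus the threshold $\varepsilon<1/2$ for a nonzero $\nu$ is best possible.

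## 4 Vertical Backward Coupling and Uniform Ergodicity

We can now prove the Foss–Tweedie theorem, with explicit constants.

**Theorem 4.1** *In the setting of Section 2, the following are equivalent.*

*(i) $P$ is uniformly ergodic.*

*(ii) For some $k\ge1$, the law $P^k$ has an update function with a successful vertical backward coupling time $T$.*

*For any $k$ and $T$ as in (ii), the output has the invariant law $\pi$, and*
$$
d(t)\le\mathbb P(T>\lfloor t/k\rfloor),\qquad t\ge0. \tag{5}
$$
*If (i) holds and $m\ge1$ satisfies $d(m)\le1/4$, one can take $k=2m$ and $\mathbb P(T>n)=2^{-n}$. In particular, the convergence in (1) is geometric.*

**Proof** Assume (ii), and let $\pi$ be the law of the output $Z$. By (3), for every $x$,
$$
\|P^{kn}(x,\cdot)-\pi\|\le\mathbb P(\Phi_n(x)\ne Z)\le\mathbb P(T>n).
$$
For $t\ge kn$, each $P^t(y,\cdot)$ is a mixture of the laws $P^{kn}(x,\cdot)$, so it obeys the same bound. This proves (5), and hence (i) with limit $\pi$.

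Assume (i), and choose $m\ge1$ with $d(m)\le1/4$. Apply Theorem 3.1 to $K=P^m$ with $\varepsilon=1/4$, and put $\varphi=\nu/\nu(\mathsf X)$. Then $P^{2m}(x,\cdot)\ge\frac12\varphi$ for all $x$, so
$$
R(x,\cdot)=2P^{2m}(x,\cdot)-\varphi
$$
is a transition law. Let $r$ be an update function for $R$, and let $v:[0,1]\to\mathsf X$ be a measurable map carrying the uniform law to $\varphi$. Then
$$
f(x,u)=\begin{cases}v(2u),&u\le1/2,\\ r(x,2u-1),&u>1/2\end{cases} \tag{6}
$$
is an update function for $\frac12\varphi+\frac12R=P^{2m}$. Put $T=\min\{n\ge1:\xi_{-n}\le1/2\}$, so that $\mathbb P(T>n)=2^{-n}$. The map $F_T$ is constant, and therefore so is $\Phi_T=\Phi_{T-1}\circ F_T$. $\square$

The first half is the correctness argument of Propp and Wilson [14] combined with the coupling inequality; compare [16, Proposition 3] for finite spaces. The update (6) is the multigamma coupler [12], a form of the classical splitting construction, and is the one used in [6].

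The proof is now complete. The next two remarks show that the equivalence also holds under other readings of the conventions in [6].

**Remark 1.** Our definition of vertical coupling is the one that [6] describes in words and uses in its proofs. Formulae (17)–(18) of that paper literally define
$$
T'=\sup_{x,y}\ \min\{n\ge0:\Phi_n(x)=\Phi_n(y)\},
$$
and outer probability is proposed there in case $T'$ is not measurable. Since $T'\le T$, (i) implies that $T'$ is almost surely finite for the update (6).

Conversely, suppose that $\{T'<\infty\}$ has outer probability one for some update function of $P^k$. Choose $N\ge1$ so that $\{T'\le N\}$ has outer probability at least $1/2$. For each pair $x\ne y$, some $1\le n\le N$ then has $\mathbb P(\Phi_n(x)=\Phi_n(y))\ge1/(2N)$. Further transitions cannot increase total variation distance, so
$$
\delta(t):=\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|
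$$
satisfies $\delta(kN)\le1-1/(2N)$. Dobrushin's inequality $\delta(s+t)\le\delta(s)\delta(t)$ [4] gives $\delta(t)\to0$. Now (1) follows from the Cauchy estimate $\|P^{t+s}(y,\cdot)-P^t(x,\cdot)\|\le\delta(t)$.

**Remark 2.** On an arbitrary separable metric space, it suffices to assume that $P$ itself has an update function. One uniform variable can be split into an i.i.d. uniform sequence, so $P^{2m}$ then has an update function $h$. We obtain $r$ and $v$ from $h$ by rejection sampling.

For this extension only, we use Doob's theorem that, on a countably generated space, a finite kernel absolutely continuous with respect to another has a jointly measurable density [3, V.58]. It gives a measurable $a:\mathsf X^2\to[0,1]$ with $a(x,y)P^{2m}(x,dy)=\frac12\varphi(dy)$ for every $x$. Take independent uniform variables $U_i,W_i$, $i\ge1$, and put $Y_i=h(x,W_i)$. The first $Y_i$ with $U_i>a(x,Y_i)$ has law $R(x,\cdot)$, which defines $r$. For $x=x_0$, the first $Y_i$ with $U_i\le a(x_0,Y_i)$ has law $\varphi$, which defines $v$. In either case, return $x_0$ on the null event that no such $i$ exists.

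## 5 Mean Coupling Times and the Need for a Skeleton

A scheme for the $k$-skeleton looks back $kT$ steps of the original chain. The constants in Theorem 4.1 compare this with the mixing time $t_{\rm mix}=\min\{t\ge1:d(t)\le1/4\}$.

**Theorem 5.1** *In the setting of Section 2, let $P$ be uniformly ergodic. Then*
$$
\tfrac14\,t_{\rm mix}\le\inf\mathbb E[kT]\le4\,t_{\rm mix},
$$
*where the infimum is over all $k$, update functions and times $T$ as in Theorem 4.1(ii).*

**Proof** The update (6) with $m=t_{\rm mix}$ has $k=2t_{\rm mix}$ and $\mathbb E[T]=2$. For the lower bound, take any scheme with $\mathbb E[T]<\infty$ and put $n=\lfloor4\mathbb E[T]\rfloor$. By (5) and Markov's inequality, $d(kn)\le\mathbb E[T]/(n+1)<1/4$. Hence $t_{\rm mix}\le kn\le4\mathbb E[kT]$. $\square$

Aldous, Lovász and Winkler [2] developed equivalences of this kind, up to universal constants, between many notions of mixing time for general chains. Theorem 5.1 concerns only how far back one must look, and says nothing about the cost of computing (6).

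Finally, we show that one cannot insist on $k=1$ in Theorem 4.1(ii).

**Example 2: A uniformly ergodic chain with no successful one-step coupling** Let $\mathsf X=[0,1)^2$, and let $P$ be the law of the move
$$
(a,b)\longmapsto\bigl(U,\ b+(1+a)U \bmod 1\bigr),\qquad U\sim U[0,1).
$$
Two moves, driven by $U_1$ and $U_2$, lead from $(a,b)$ to
$$
\bigl(U_2,\ b+U_2+cU_1\bmod1\bigr),\qquad c=1+a+U_2\ge1.
$$
Given $U_2$, the second coordinate is a uniform variable on an interval of length $c$, reduced modulo one. Its density is therefore at least $\lfloor c\rfloor/c\ge1/2$. Thus $P^2(x,\cdot)\ge\frac12\varphi$ for all $x$, where $\varphi$ is Lebesgue measure on the square. The construction (6) applies with $k=2$, and $P$ is uniformly ergodic by Theorem 4.1.

On the other hand, $P((a,b),\cdot)$ is carried by the graph of $u\mapsto b+(1+a)u\bmod1$. The graphs for distinct states $(a,b)$ and $(a',b')$ meet only where $(a-a')u+b-b'$ is an integer, and this happens for at most finitely many $u\in[0,1)$. The one-step laws have no atoms, so they are pairwise mutually singular.

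Let $f$ be any update function for $P$. Mutual singularity gives $\mathbb P(f(x,\xi)=f(y,\xi))=0$ whenever $x\ne y$. Since $\Phi_{n+1}=\Phi_n\circ F_{n+1}$, conditioning on $\xi_{-n-1}$ and using induction gives
$$
\mathbb P(\Phi_n(x)=\Phi_n(y))=0\qquad\text{for all }n\text{ and all }x\ne y.
$$
Hence every vertical backward coupling time for $f$ is almost surely infinite, as is the time $T'$ of Remark 1. For this chain CFTP can be made to succeed on the $2$-skeleton, but it fails for every one-step update function. $\square$

## References

[1] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.* 8:69–97, 1987.

[2] D. Aldous, L. Lovász and P. Winkler. Mixing times for uniformly ergodic Markov chains. *Stochastic Process. Appl.* 71:165–185, 1997.

[3] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[4] R.L. Dobrushin. Central limit theorem for nonstationary Markov chains, I and II. *Theory Probab. Appl.* 1:65–80 and 329–383, 1956.

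[5] P. Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

[6] S.G. Foss and R.L. Tweedie. Perfect simulation and backward coupling. *Stochastic Models* 14:187–203, 1998.

[7] J.P. Hobert and C.P. Robert. A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. *Ann. Appl. Probab.* 14:1295–1305, 2004.

[8] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

[9] W.S. Kendall. Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* 9:140–151, 2004.

[10] W.S. Kendall and G. Montana. Small sets and Markov transition densities. *Stochastic Process. Appl.* 99:177–194, 2002.

[11] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[12] D.J. Murdoch and P.J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.* 25:483–502, 1998.

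[13] S. Orey. *Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities*. Van Nostrand Reinhold, 1971.

[14] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9:223–252, 1996.

[15] G.O. Roberts and J.S. Rosenthal. Small and pseudo-small sets for Markov chains. *Stochastic Models* 17:121–145, 2001.

[16] N. Whiteley and A. Lee. Perfect sampling for nonhomogeneous Markov chains and hidden Markov models. *Ann. Appl. Probab.* 26, 2016. arXiv:1410.4462.
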